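# How Lazy Can the Gradual Release of Sensitive Data Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradual release answers one query under a privacy level that is relaxed over time. The lossless mechanism of Koufogiannis, Han, and Pappas is *lazy*: for data in $\mathbb R^n$, its response changes on average $2n$ times whenever the privacy level is multiplied by $e$. We ask how many of these revisions are necessary when the mean-squared error may exceed its optimum by a factor $1+\delta$.

Let $\delta=n^{-\gamma}$ and $n\to\infty$. Under the $\ell_1$-norm, we prove that the least possible rate of revisions is asymptotic to $\min\{1/\delta,2n\}$ for every $\gamma\neq1$. The Euclidean norm behaves differently. Its known lossless process has rate $n+1$, and we show that this rate is suboptimal at every polynomially small loss. For each integer $m\ge1$ and $m+\frac12<\gamma<m+1$, the optimal rate is asymptotic to $\frac{m}{m+1}n$. The mechanisms attaining these plateaus are built from Gauss–Laguerre quadrature and satisfy pure privacy. The lower bounds hold for arbitrary mechanisms.

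## 1 Introduction

An owner of sensitive data may first publish a very noisy answer and later agree to more accurate ones. Koufogiannis, Han, and Pappas [1] showed that this can be done without wasting privacy. They construct a process $\{V_\epsilon\}$ such that $u+V_\epsilon$ is the optimal response at level $\epsilon$, while all responses up to that level are jointly $\epsilon$-private.

The paths of this process are step functions. This matters because every new response has to be stored, sent to its recipients, and passed through their computations. However, the number of steps grows linearly with the dimension.

Is the process as lazy as it could be? If the recipients accept a slightly larger error, how many revisions can be saved?

One option is to publish only on a geometric grid of levels. Between grid points the response goes stale, so a relative loss $\delta$ calls for a rate of about $1/\delta$. Staleness does not give a general lower bound, since the lossless process has a finite rate at $\delta=0$. The decision to keep a response can depend on its error, so *silence carries information*. This work determines when that effect becomes useful and how much it can save.

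### 1.1 Our Results

Fix $b>1$ and let the privacy level range over $[1,b]$. The *rate* of a mechanism is its expected number of revisions divided by $\ln b$. Let $\lambda_p(n,\delta)$ be the least rate of a gradual release that is private for the $\ell_p$-norm and whose mean-squared error is within a factor $1+\delta$ of optimal at every level. Section 3 gives the formal definition.

The first result concerns the setting of [1].

**Theorem 1 (The $\ell_1$-norm).** *Let $\delta=n^{-\gamma}$ with $\gamma>0$ and $\gamma\ne1$. As $n\to\infty$,*
$$\lambda_1(n,\delta)=(1+o(1))\min\{1/\delta,\;2n\}.$$

Thus silence gives no asymptotic advantage over a randomly shifted grid when $\gamma<1$. When $\gamma>1$, no constant fraction of the jumps in [1] can be saved, even by changing many coordinates together.

For the Euclidean norm, Koufogiannis and Pappas [2] gave a lossless process with rate $n+1$. The analogue of Theorem 1 is false for this process.

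**Theorem 2 (The Euclidean norm).** *Let $m\ge1$ be an integer.*

1. *For every $\eta>0$ and all large $n$, there is a gradual release with rate at most $\left(\frac m{m+1}+\eta\right)n$ and loss $O\big((\ln^2n/n)^{m+1}\big)$.*
2. *If $\gamma>m+\frac12$, then $\lambda_2(n,n^{-\gamma})\ge\left(\frac m{m+1}-o(1)\right)n$.*

*Consequently,*
$$\lim_{n\to\infty}\frac{\lambda_2(n,n^{-\gamma})}{n}=\frac m{m+1}\qquad\text{for } m+\tfrac12<\gamma<m+1.$$

For example, nearly half of the revisions can be removed at a relative loss of $O(\ln^4n/n^2)$. The best attainable loss drops by a polynomial factor each time the permitted rate crosses one of the values $\frac12n,\frac23n,\frac34n,\dots$

### 1.2 Previous Work

The closest works are [1] and [2]. The latter counts the jumps of its process [2, Proposition 4] and relates their number to memory requirements. Neither gives a lower bound on revisions or a trade-off with accuracy, and we know of no later work that does.

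Multi-level release of a count was studied in [3]. Ligett et al. [4] applied the Laplace process to accuracy-constrained learning and compared it with a geometric grid of levels. Whitehouse et al. [5] developed Brownian noise reduction, in which the response changes at every level. Andersson et al. [6] and Wang et al. [7] extended lossless release to further noise distributions. These works concern privacy and accuracy, whereas we optimize the number of revisions.

Several of our tools are borrowed. Randomly shifted grids are standard in online bidding [8]. The lower bounds use Stein's method [9] and the Knothe–Rosenblatt coupling. Bounding an atom by a squared polynomial, with Gauss quadrature as the extremal case, is the classical Chebyshev–Markov argument [10]. The representation of Laplace noise as a Gaussian mixture is also classical.

## 2 Background Information

### 2.1 Lipschitz Privacy and the Laplace Mechanism

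Let $p\in\{1,2\}$, and write $|\cdot|$ for the Euclidean norm. As in [1], a mechanism $Q$ on $\mathbb R^n$ is *$\epsilon$-private* if
$$\mathbb P(Qu\in\mathcal S)\le e^{\epsilon\|u-u'\|_p}\,\mathbb P(Qu'\in\mathcal S)$$
for all $u,u'$ and all measurable $\mathcal S$. This implies pure $\epsilon$-differential privacy for inputs at distance at most one.

The Laplace mechanism adds noise with density proportional to $e^{-\epsilon\|v\|_p}$. Its mean-squared error is $\sigma_p^2/\epsilon^2$, where $\sigma_1^2=2n$ and $\sigma_2^2=n(n+1)$. This is minimax optimal, as identities (5) and (6) below also show.

We use the following result of [1]. For $p=1$, there is a process $\{V_\epsilon\}$ with these Laplace marginals such that $\{u+V_{\epsilon'}\}_{\epsilon'\le\epsilon}$ is $\epsilon$-private for every $\epsilon$. Each coordinate jumps at rate $2$ in the variable $\ln\epsilon$.

### 2.2 Gauss–Laguerre Quadrature

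Let $\mathrm{La}_j$ be the Laguerre polynomials, which are orthonormal for $e^{-z}dz$ on $(0,\infty)$ and equal $1$ at zero. Define
$$\psi_m=\Big(\frac{\mathrm{La}_0+\dots+\mathrm{La}_m}{m+1}\Big)^2,\qquad\text{so that}\qquad \psi_m(0)=1,\quad\int_0^\infty\psi_me^{-z}dz=\frac1{m+1}.\tag{1}$$
The sum in (1) is the orthogonal polynomial of degree $m$ for the weight $ze^{-z}$ [10]. Take the Gauss rule for this weight and divide each quadrature weight by its node. The result is a positive measure $\nu_m$ on the $m$ positive zeros of $\psi_m$, with
$$\int z^jd\nu_m=j!\quad(1\le j\le2m),\qquad \int d\nu_m=\frac m{m+1},\qquad\int z^{2m+1}d\nu_m<(2m+1)!.\tag{2}$$
The first statement is exactness of the rule. The other two follow by integrating $1-\psi_m$ and $z\psi_m$.

## 3 Gradual Release with Few Revisions

**Definition 3.** A *gradual release with loss $\delta$* maps $u\in\mathbb R^n$ to a random right-continuous step function $\{y_\epsilon\}_{1\le\epsilon\le b}$ with the following properties.

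- **Privacy:** For every $\epsilon$, the path $\{y_{\epsilon'}\}_{\epsilon'\le\epsilon}$ is $\epsilon$-private.
- **Accuracy:** For every $u$ and $\epsilon$, $\;\mathbb E_u|y_\epsilon-u|^2\le(1+\delta)\sigma_p^2/\epsilon^2$.

If $N$ is the number of jumps, the *rate* is $\sup_u\mathbb E_uN/\ln b$. The infimum of the rates is $\lambda_p(n,\delta)$.

The mechanism need not be additive, Markov, or symmetric. Throughout, $c$ and $C$ denote positive constants that may depend on fixed parameters, but not on $n$ or on the mechanism being bounded.

Both lower bounds start from the recipient's posterior. Draw $u$ with density proportional to $e^{-\delta^2\|u\|_p}$. Choose levels $\epsilon_t=e^{th}$ for $t=0,\dots,T$, where $Th=\ln b$. Let $\mathcal F_t$ be generated by $y_{\epsilon_0},\dots,y_{\epsilon_t}$, and set
$$X_t=(1+\delta^2)\,\epsilon_t\,(u-y_{\epsilon_t}).$$
After replacing $\delta$ by $(1+o(1))\delta$, we have $\mathbb E|X_t|^2\le(1+\delta)\sigma_p^2$. For $s<t$,
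$$X_s=e^{-(t-s)h}(X_t+w_{st}),\tag{3}$$
where $w_{st}$ is $\mathcal F_t$-measurable and vanishes exactly when the two responses agree. Given $\mathcal F_t$, we use (3) to regard every earlier $X_s$ as a function of $X_t$.

By privacy, the likelihood of these responses has a version whose logarithm is $\epsilon_t$-Lipschitz in $u$: choose it for rational $u$ and extend by continuity. Hence, given $\mathcal F_t$, the vector $X=X_t$ has a density whose logarithm is $1$-Lipschitz. Let $S$ be minus the gradient of this logarithm. Its dual norm is at most one. Integration by parts gives
$$\mathbb E\operatorname{div}U(X)=\mathbb E\langle U(X),S\rangle\tag{4}$$
for locally Lipschitz fields $U$, possibly depending on $\mathcal F_t$, with $U$ and $\operatorname{div}U$ integrable.

For $p=1$, put $d_i=1-\operatorname{sgn}(X_i)S_i\ge0$. The field $U_i=(|X_i|+2)X_i$ gives
$$\mathbb E\sum_i(X_i^2+2|X_i|)d_i=\mathbb E|X|^2-2n\le2n\delta.\tag{5}$$
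For $p=2$, write $X=R\theta$ with $|\theta|=1$ and put $d=1-\langle\theta,S\rangle\ge0$. The fields $(R+n+1)X$ and $X$ give
$$\mathbb E\big[(R^2+(n+1)R)d\big]=\mathbb ER^2-\sigma_2^2\le n(n+1)\delta,\qquad \mathbb ER-n=\mathbb E[Rd]\le n\delta.\tag{6}$$

### 3.1 The Case of the $\ell_1$-Norm

The upper bounds in Theorem 1 are simple. The process of [1] has rate $2n$. Alternatively, publish its value only at level $1$ and on a uniformly shifted grid of spacing $h$ in $\ln\epsilon$. This has rate at most $1/h$ and multiplies the error by at most $(e^{2h}-1)/2h=1+h+O(h^2)$.

For the lower bounds, we follow a statistic of the error and bound the sum of its squared increments. A mechanism with few revisions must make this sum large.

#### 3.1.1 A Statistic of the Error

Fix a smooth even function $g$ with $g(0)=0$ and $g''(0)>0$ that is nondecreasing on $[0,\infty)$ and eventually constant. Put
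$$f=g-g'',\qquad\tau(x)=\operatorname{sgn}(x)g(x)+g'(x),$$
so that $f=|\tau|-\tau'$. If $L_1$ has density $\frac12e^{-|x|}$, then $\mathbb E(\varphi-\varphi'')(L_1)=\varphi(0)$ for smooth $\varphi$ with bounded derivatives. Taking $\varphi=g(\cdot+w)$ and $\varphi=xg'(x)$ yields
$$\mathbb Ef(L_1+w)=g(w),\qquad\mu:=\mathbb E[L_1f'(L_1)]=2\,\mathbb Eg(L_1).\tag{7}$$

At time $t$, define
$$\Phi_t=\sum_if(X_{t,i}),\quad\Phi_t^*=\sum_if(X_{t,i})^2,\quad D_t=\sum_i|\tau(X_{t,i})|d_i,\quad\mathcal D=\sum_i\tau(X_{t,i})\frac{\partial}{\partial X_{t,i}}.$$
Apply (4) to $U_i=\tau(X_{t,i})G$, where $G$ is a bounded Lipschitz function of $X_t$ that may depend on $\mathcal F_t$. This gives
$$\mathbb E[\Phi_tG]=\mathbb E[\mathcal DG]+\mathbb E[D_tG].\tag{8}$$
By (5), $\mathbb E\Phi_t=\mathbb ED_t\le Cn\delta$. The bound is $2n\delta$ if $|g'(x)|\le2|x|$.

**Lemma 4.** *Suppose $T=O(n)$. For each $t$, there is a vector $L$ of independent standard Laplace variables, independent of $\mathcal F_t$, with $\mathbb E|X_t-L|^2\le2n\delta$. There is also a variable $\Xi_t=\zeta_t+|X_t-L|^2$, with $\zeta_t\ge0$ and $\mathbb P(\zeta_t>r)\le Cne^{-r}$, such that the following hold for all $s<t$. With $w=w_{st}$ and $Q=\sum_i\min(w_i^2,1)$,*
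$$\Phi_s-\Phi_t\ge cQ-C\Xi_t-Cnh(t-s),\tag{9}$$
$$|\mathcal D(\Phi_t-\Phi_s)|+|\Phi_t^*-\Phi_s^*|\le C\big(Q+\Xi_t+nh(t-s)\big).\tag{10}$$

*Proof.* Condition on $\mathcal F_t$ and the first $i-1$ coordinates of $X=X_t$. The density $\pi$ of $X_i$ has a $1$-Lipschitz logarithm, so its distribution function $F$ satisfies $\pi\le\min(F,1-F)$. The Laplace density satisfies this with equality. Define $L_i$ by matching conditional quantiles, which gives the required independence. Then $dX_i/dL_i\ge1$, so $X_i-L_i$ is nondecreasing in $L_i$. Therefore $\mathbb E[L_i(X_i-L_i)]\ge0$ and $\mathbb E(X_i-L_i)^2\le\mathbb EX_i^2-2$. Summing proves the first claim.

Since $f'$ has compact support, dropping the factor $e^{-(t-s)h}$ in (3) changes each of the three differences in (9) and (10) by at most $Cnh(t-s)$. Each then has the form $\sum_i\kappa(X_i,w_i)$, where
$$|\kappa|+|\partial_x\kappa|\le C\min(|w|,1).$$
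In each case, $\mathbb E\kappa(L_1,w)$ is bounded, smooth, even, and zero at $w=0$, so it is $O(\min(w^2,1))$. For $\Phi_s-\Phi_t$, it equals $g(w)\ge c\min(w^2,1)$.

Replacing $X$ by $L$ costs at most $C\sqrt Q\,|X-L|$. By Hoeffding's inequality and a union bound over $s$, all the resulting sums lie within $C\sqrt{Q\zeta_t}$ of their conditional means, where $\zeta_t$ has the stated tail. The inequality of arithmetic and geometric means completes the proof. ∎

Combining (9) and (10) gives
$$|\mathcal D(\Phi_t-\Phi_s)|+|\Phi^*_t-\Phi^*_s|\le C(\Phi_s-\Phi_t)+C'\big(\Xi_t+nh(t-s)\big).\tag{11}$$

We control $D_t$ only in expectation, so (8) is useful only when $G$ has a good upper bound. We therefore limit the speed at which the statistic may rise. Given $K>0$ and a starting value $\tilde\Phi_0$, set
$$\tilde\Phi_t=\min(\Phi_t,\tilde\Phi_{t-1}+K),\qquad\Delta_t=\tilde\Phi_t-\tilde\Phi_{t-1}\le K.$$
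Call $t$ *tight* if $t=0$ or $\tilde\Phi_t=\Phi_t$. Lipschitz functions have equal gradients almost everywhere on a set where they agree. Hence, almost surely:

- If $t$ is not tight, then $\Delta_t=K$ and $\mathcal D\Delta_t=0$.
- If $s<t$ are consecutive tight times, then $\mathcal D\Delta_t=\mathcal D(\Phi_t-\tilde\Phi_s)$.

In both cases,
$$\tilde\Phi_t^2-\tilde\Phi_{t-1}^2=2\tilde\Phi_t\Delta_t-\Delta_t^2\le2\Phi_t\Delta_t-\Delta_t^2.$$
Sum over $t$, apply (8) with $G=\Delta_t$, and use $D_t\ge0$:
$$\mathbb E\sum_{t=1}^T(\Delta_t^2-2\mathcal D\Delta_t)\le2K\sum_{t=1}^T\mathbb ED_t+\mathbb E\tilde\Phi_0^2-\mathbb E\tilde\Phi_T^2.\tag{12}$$

#### 3.1.2 Optimality of the Grid

*Proof of Theorem 1 for $\gamma<1$.* We may assume $\mathbb EN=O(1/\delta)$. Choose $g$ with $|g'(x)|\le2|x|$, and take
$$T=\lceil(\ln n)/\delta\rceil,\qquad K=\mu nh,\qquad\tilde\Phi_0=0.$$
The first positive tight time contributes at most $Cn$ to $\sum_t\mathcal D\Delta_t$. For the later ones, the bound (11) telescopes, and $|\Phi_t|\le Cn$. Hence
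$$\mathbb E\sum_t\mathcal D\Delta_t\le Cn+CT(\ln n+n\delta)=o(n^2\delta).$$
Inequality (12) now gives
$$\mathbb E\sum_t\Delta_t^2\le(4\mu\ln b+o(1))\,n^2\delta.\tag{13}$$

Let $J_t=\Phi_t-\sum_if(e^{-h}X_{t,i})$. Taylor's formula, the coupling in Lemma 4, and (7) show that $\mathbb E|J_t-K|=o(nh)$ uniformly in $t$. Let $\mathcal R$ consist of step $1$ and all steps with $w_{t-1,t}\ne0$. For $t\notin\mathcal R$, we have $\Phi_t-\Phi_{t-1}=J_t$, and thus $\Delta_t\ge K-|J_t-K|$.

Since $\mathbb E\sum_t\Delta_t\le\mathbb E\Phi_T=o(n)$ and $\mathbb E|\mathcal R|\le\mathbb EN+1=o(T)$, it follows that
$$\mathbb E\sum_{t\in\mathcal R}(-\Delta_t)\ge(\mu\ln b-o(1))\,n.$$
Cauchy–Schwarz and (13) yield $\mathbb EN+1\ge(\mu/4-o(1))(\ln b)/\delta$. Finally, let $g$ increase to $x^2$. By (7), $\mu\to4$. ∎

#### 3.1.3 Optimality of the Lazy Process

*Proof of Theorem 1 for $\gamma>1$.* Choose $g\le1$, fix a small $a>0$, and take
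$$T=\lceil n(\ln b)/a\rceil,\qquad K=\ln^2n,\qquad\tilde\Phi_0=\Phi_0,\qquad\bar z=\mu nh.$$
By (9),
$$\Phi_t-\tilde\Phi_t=\max_{s\le t}\big(\Phi_t-\Phi_s-K(t-s)\big)\le(C\Xi_t-K/2)_+.$$
Call step $t$ *regular* if $\Xi_{t-1},\Xi_t\le c_0K$, where $c_0$ is a small constant. Both endpoints of a regular step are tight. Lemma 4 gives
$$\mathbb E\big[(1+\Xi_t)\mathbf 1_{\{t\text{ irregular}\}}\big]=O(Kn\delta)=o(1),\qquad\mathbb E(\Phi_t-\tilde\Phi_t)=o(1).\tag{14}$$

By (8) and the coupling, $\mathbb E\Phi_t^2=n\,\mathbb E(\tau f')(L_1)+o(n)$ and $\mathbb E\Phi_t^*=n\,\mathbb Ef(L_1)^2+o(n)$ for every $t$. Together with (14) and $|\Phi_t|\le Cn$, this shows that the right side of (12) is $o(n)$.

Put $\Delta_t^*=\Phi^*_t-\Phi^*_s$ when $s<t$ are consecutive tight times, and $\Delta_t^*=0$ when $t$ is not tight. The sums of $\Delta_t$ and of $\Delta^*_t$ telescope, and both have expectation $o(n)$. Therefore
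$$\mathbb E\sum_tH_t\le o(n),\qquad\text{where } H_t=\Delta_t^2+(1-2\bar z)\Delta_t-2\mathcal D\Delta_t+\Delta_t^*.\tag{15}$$
We bound this sum from below in three cases.

1. **Irregular steps.** An interval between consecutive tight times $s<t$ is either one regular step or consists of irregular steps only. In the second case, use (11), the identity $\Phi_s-\Phi_t=-\sum_{s<r\le t}\Delta_r$, and the fact that $x^2-C|x|$ is bounded below. The interval contributes at least $-C\sum_{s<r\le t}(1+\Xi_r)$. The same bound holds after the last tight time. By (14), the expected total is at least $-o(n)$.

2. **Regular steps with $Q>K$.** Here $Q$ refers to $w=w_{t-1,t}$. By (9), $-\Delta_t\ge cQ/2$. By (10), the last two terms of $H_t$ are $O(Q)$. Hence $H_t\ge1$ for large $n$.

3. **Regular steps with $Q\le K$.** Here $H_t=H(X_t)$, where $H$ is the expression in (15) formed from $\Phi_t-\Phi_{t-1}$, its $\mathcal D$-derivative, and $\Phi_t^*-\Phi_{t-1}^*$. These three functions of $X_t$ are $C\sqrt K$-Lipschitz and have fourth moments $O(K^4)$ when evaluated at $L$. Replacing $X_t$ by $L$, and then dropping the requirement of regularity, thus changes the expectation by at most $K^C\sqrt{n\delta}=o(1)$.

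   Write $f_i=f(L_i)$ and $\hat f_i=f(e^{-h}(L_i+w_i))$, and let $e_i=\mathbb E[\hat f_i\mid\mathcal F_t]$. For $L$, identity (8) holds with $D_t=0$, so the $\mathcal D$-derivative has conditional mean $\sum_i\mathbb E[f_i(f_i-\hat f_i)\mid\mathcal F_t]$. Independence and the identity
   $$(f_i-\hat f_i)^2-2f_i(f_i-\hat f_i)+f_i^2-\hat f_i^2=0$$
   then give
   $$\mathbb E[H(L)\mid\mathcal F_t]=\Big(\sum_ie_i\Big)^2-(1-2\bar z)\sum_ie_i-\sum_ie_i^2.$$
   By (7), $e_i=g(w_i)-\mu h+O\big(h^2+h\min(|w_i|,1)\big)$. Set $Z=\sum_ig(w_i)=O(K)$. Then $\sum_ie_i=Z-\bar z+O(\sqrt{K/n})$, and $\sum_ie_i^2\le Z+o(1)$ because $g\le1$. Hence
   $$\mathbb E[H(L)\mid\mathcal F_t]\ge Z^2-2Z+\bar z-\bar z^2-o(1)\ge\bar z-\bar z^2-\mathbf 1_{\{w\ne0\}}-o(1).$$

Substituting the three cases into (15),
$$\mathbb EN\ge T(\bar z-\bar z^2)-o(n)=\mu(1-\mu a)\,n\ln b-o(n).$$
Let $a\to0$, and then let $g$ increase to $\mathbf 1_{\{x\neq0\}}$. By (7), $\mu\to2$. ∎

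### 3.2 The Euclidean Case: A Lazier Private Process

Put $k=(n+1)/2$. Our mechanism adds Gaussian noise whose variance is secret and decreases in steps. The next lemma reduces its privacy to a one-dimensional condition.

**Lemma 5.** *Let $W_t$ be a positive nonincreasing step process, and let $W_0-W_t$ be adapted to a filtration $\mathcal G_t$. Suppose that neither depends on $u$. Let $\mathbf B$ be an independent Brownian motion in $\mathbb R^n$. If the conditional density of $W_t$ given $\mathcal G_t$, divided by $x^{k-1}e^{-\epsilon^2x}$, is nondecreasing in $x>0$, then $\{u+\mathbf B(2W_s)\}_{s\le t}$ is $\epsilon$-private.*

*Proof.* Given $\mathcal G_t$, the increments $\mathbf B(2W_s)-\mathbf B(2W_t)$ are independent of $\mathbf B(2W_t)$. It therefore suffices to show that the conditional density of $\mathbf B(2W_t)$ has an $\epsilon$-Lipschitz logarithm. At radius $\varrho$, this density is
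$$\int(4\pi x)^{-n/2}e^{-\varrho^2/4x}\,\mathbb P(W_t\in dx\mid\mathcal G_t).$$
Its logarithmic derivative is $-\varrho/2$ times the mean of $1/x$ under the normalized integrand. For the density proportional to $x^{k-1}e^{-\epsilon^2x}$, the derivative is $-\epsilon$, because
$$\int_0^\infty x^{-1/2}e^{-\varrho^2/4x-\epsilon^2x}dx=\frac{\sqrt\pi}{\epsilon}\,e^{-\epsilon\varrho}.$$
Multiplying the integrand by a nondecreasing function can only decrease the mean of $1/x$. ∎

#### 3.2.1 Construction

In this subsection, time is $t=2\ln\epsilon\in[0,2\ln b]$. Let $r=(\ln k)/\sqrt k$ and $I=[k-rk,k+rk]$. Draw $W_0$ from the density that is zero to the left of $I$, is proportional to $x^{k-1}e^{-x}$ on $I$, and extends continuously to the right of $I$ with logarithmic derivative $-r/4$. Write
$$\Pi_t=W_0-W_t,\qquad Y_t=e^t\big(\min(W_0,k+rk)-\Pi_t\big).$$

The process has a *phase* $i\in\{0,1\}$, initially $0$. Each phase has a finite list of *moves*. A move has a size $z\ge0$, a target phase $j$, and a weight $\omega>0$. It lowers $W_t$ by $ze^{-t}$ and occurs with intensity $\rho(Y_{t-})$, where
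$$\rho(Y)=k\,\omega\,e^z\Big(1-\frac zY\Big)^{k-1}\frac{H_j(Y-z)}{H_i(Y)}.\tag{16}$$
Here $H_0=1$ and $H_1(Y)=\exp G(\xi)$, where $\xi=1-k/Y$ and $G$ is a polynomial chosen below.

The process *freezes* permanently as soon as $|\Pi_t-k(1-e^{-t})|\ge rk/4$. Until then, $Y_t=k+O(rk)$ for every possible value of $W_0$. In particular, (16) is well defined and $W_t$ stays positive. Let $\mathcal G_t$ record all moves up to time $t$.

The function that governs the posterior in phase $i$ is
$$E_i(Y)=\sum_{\text{moves of phase }i}\rho(Y)-Y+Y(\ln H_i)'(Y).$$

**Lemma 6.** *Fix $m\ge1$ and $\eta\in(0,1)$. There are a polynomial $G=O(\xi^{2m+1})$ and lists of sizes and targets, all independent of $k$, with the following property. For all large $k$, the weights can be chosen so that in each phase:*

1. *the total weight is at most $\frac m{m+1}+2\eta$;*
2. *the Taylor coefficients of $E_i/k$ in $\xi$ of orders $1,\dots,2m+2$ vanish.*

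*Moreover, $E_i'(Y)=O(r^{2m+2})$ whenever $Y=k+O(rk)$.*

*Proof.* For fixed weights, $E_i/k$ converges uniformly on a complex disc around $\xi=0$ to
$$\sum_{\text{moves}}\omega\,e^{z\xi+(j-i)G(\xi)}-\frac1{1-\xi}.\tag{17}$$
We first make the relevant coefficients of (17) arbitrarily small.

In both phases, take moves that preserve the phase, with sizes and weights given by the measure
$$(1-\eta)\nu_m+\eta\,\nu_{2m+2}+c_1z_*^{-(2m+1)}\,\mathrm{Dirac}_{z_*},$$
where $c_1=(1-\eta)\big((2m+1)!-\int z^{2m+1}d\nu_m\big)>0$. By (2), the coefficients of orders $1,\dots,2m$ are now $O(1/z_*)$, and the coefficient of order $2m+1$ is zero. Fix $z_*$ large. Call the coefficient of order $2m+2$ $\kappa$; it need not be small.

The two phases serve to cancel $\kappa$. Add a move $0\to1$ of size zero and a move $1\to0$ of size $\zeta$, each with weight $\omega_0$, and set
$$G(\xi)=\frac1{\omega_0}\Big(\frac{2\kappa}{\zeta}\xi^{2m+1}-\kappa\,\xi^{2m+2}\Big).$$
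Since $G^2=O(\xi^{2m+3})$, the contributions of these moves to (17), up to $O(\xi^{2m+3})$, are respectively
$$\omega_0+\frac{2\kappa}\zeta\xi^{2m+1}-\kappa\,\xi^{2m+2}\qquad\text{and}\qquad\omega_0e^{\zeta\xi}-\frac{2\kappa}\zeta\xi^{2m+1}-\kappa\,\xi^{2m+2}.$$
Both cancel $\kappa$. Choose $\zeta$ large and then $\omega_0$ small. All $2m+2$ coefficients are now as small as desired in both phases, and the same holds for $E_i/k$ when $k$ is large.

Finally, in each phase, adjust the weights at the $2m+2$ atoms $z_l$ of $\nu_{2m+2}$. The coefficients depend affinely on these weights. The matrix of this dependence converges to $(z_l^j/j!)_{1\le j,l\le2m+2}$, which is invertible and depends only on $m$. An arbitrarily small adjustment therefore makes the coefficients exactly zero, keeps the weights positive, and respects the bound on their sum.

The last claim follows from Taylor's theorem and $d\xi/dY=k/Y^2$. ∎

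#### 3.2.2 Privacy, Accuracy, and Rate

*Proof of Theorem 2, part 1.* We verify the three properties in turn.

**Privacy.** Fix a history up to a time $t$ no later than freezing, and let $\pi_t(x)$ be the posterior density of $W_0$. It is proportional to the prior, times the intensities of the observed moves, times $\exp(-\int_0^t\sum\rho(Y_s)\,ds)$. Put
$$\Lambda_i(Y)=(k-1)\ln Y-Y+\ln H_i(Y).$$
For $x\in I$, up to a term independent of $x$,
$$\ln\pi_t(x)=\Lambda_{i_t}(Y_t)-\int_0^tE_{i_s}(Y_s)\,ds.$$
Indeed, this holds at $t=0$. At a move, (16) gives $\Lambda_j(Y-z)-\Lambda_i(Y)=\ln\rho(Y)-\ln(k\omega)$. Between moves, $\dot Y=Y$, so the right side has time derivative $k-1-\sum\rho(Y)$.

Differentiate in $x$. By Lemma 6 and the bound $(\ln H_i)'=O(r^{2m}/k)=O(r^{2m+2})$,
$$(\ln\pi_t)'(x)=\frac{k-1}{x-\Pi_t}-e^t+O(r^{2m+2})\qquad(x\in I),\tag{18}$$
uniformly over histories.

To the right of $I$, the intensities do not depend on $x$, so $(\ln\pi_t)'=-r/4$. There $x-\Pi_t\ge ke^{-t}(1+r/2)$, and hence $\frac{k-1}{x-\Pi_t}-e^t\le-r/4$. The posterior is continuous at the right endpoint of $I$ and jumps upward at the left endpoint.

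The hypothesis of Lemma 5 therefore holds with $\epsilon^2=e^t(1+Cr^{2m+2})$. After freezing, the posterior stays fixed, so the hypothesis persists as $t$ grows. Consequently,
$$y_\epsilon=u+\sqrt{1+Cr^{2m+2}}\;\mathbf B(2W_{2\ln\epsilon})$$
satisfies the privacy requirement of Definition 3 exactly.

**Accuracy.** We first show that freezing is rare. At $Y=k$, we have $\rho'/\rho=z/k+O(k^{-2})$, and the last term of $E_i$ has zero derivative. Thus $E_i'(k)=0$ implies $\sum z\rho(k)=k+O(1)$. Also $\rho'=O(1)$ for $Y=k+O(rk)$. The drift of $Y_t$ is $Y_t-\sum z\rho(Y_t)$, so before freezing
$$Y_t-k=Y_0-k+\int_0^tO(1+|Y_s-k|)\,ds+M_t,$$
where $M$ is a martingale with bounded jumps and predictable variation $O(k)$.

Bernstein's inequality for martingales [11, Appendix B] gives $\mathbb P(\sup_t|M_t|\ge x)\le2e^{-cx^2/(k+x)}$. By Gamma tail bounds, $|W_0-k|\le c'rk$ except with probability $e^{-c\ln^2k}$, for any fixed $c'>0$. Gronwall's inequality then gives $\sup_t|Y_t-k|\le rk/10$ except with probability $e^{-c\ln^2k}$. On this event the process never freezes, because
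$$\Pi_t-k(1-e^{-t})=(Y_0-k)-e^{-t}(Y_t-k).$$

Let $\chi$ be a smooth cutoff supported in $I$, equal to $1$ on its middle half, with $|\chi'|\le1$. On an unfrozen history, integrate the derivative of $(x-\Pi_t)\chi(x)\pi_t(x)$ and use (18):
$$\mathbb E\big[\chi(W_0)\big(k-e^tW_t+O(kr^{2m+2})\big)+W_t\chi'(W_0)\ \big|\ \mathcal G_t\big]=0.$$
The event that the process freezes or that $W_0$ is outside the middle half of $I$ has probability at most $e^{-c\ln^2k}$, and $\mathbb EW_0^2=O(k^2)$. Hence $\mathbb E[e^tW_t]=k(1+O(r^{2m+2}))$. Since $\mathbb E|\mathbf B(2W_t)|^2=2n\,\mathbb EW_t$ and $2nk=\sigma_2^2$, the loss is $O(r^{2m+2})$.

**Rate.** Before freezing, every intensity equals $(1+o(1))k\omega$. The expected number of moves is therefore at most
$$2k\ln b\,\Big(\frac m{m+1}+2\eta+o(1)\Big).$$
The response changes only at moves. Renaming $\eta$ completes the proof. ∎

### 3.3 The Euclidean Case: Optimality

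*Proof of Theorem 2, part 2.* Fix a small $a>0$ and take $T=\lceil n(\ln b)/a\rceil$, so that $nh\to a$. We show that, uniformly in $t$,
$$\mathbb P(w_{t-1,t}=0)\le1-\frac{m}{m+1}a+O(a^2)+o(1).\tag{19}$$
Summing over $t$ and letting $a\to0$ then proves the claim.

Write $w=w_{t-1,t}$ and $X_t=R\theta$. By (3),
$$|R\theta+w|=e^h|X_{t-1}|.\tag{20}$$
We will apply one test function to both sides.

**Step 1: the radius is nearly Gamma.** Let $\pi$ and $F$ be the density and distribution function of the Gamma$(n)$ law. Given $(\mathcal F_t,\theta)$, the density of $R$ is $H\pi$ for some nondecreasing $H$, by the Lipschitz property of the posterior. Write $H$ as a constant plus a mixture of indicators of half-lines. This shows that the total variation distance to the Gamma law is at most $\int F(1-F)\,dH$, and that the conditional mean of $R-n$ equals $\int x\pi(x)\,dH(x)$.

A log-concave density on $\mathbb R$ with standard deviation $s$ is at least $c/s$ times the smaller of its two tail probabilities [12]. Applied to the logarithm of a Gamma variable, this gives $F(1-F)\le Cx\pi(x)/\sqrt n$. By (6), there is thus a Gamma$(n)$ variable $R^\circ$, independent of $(\mathcal F_t,\theta)$, with
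$$\mathbb P(R\ne R^\circ)\le C\sqrt n\,\delta.\tag{21}$$
The law of $|X_{t-1}|$ is equally close to Gamma$(n)$.

**Step 2: the angle is nearly Gaussian.** Let $e=w/|w|$, or a fixed unit vector if $w=0$. Put
$$q=\frac{|w|^2}{2n},\qquad A=\sqrt n\,\langle\theta,e\rangle,\qquad v=\langle\theta,w\rangle=\sqrt{2q}\,A.$$
Apply (4) to $U=R\,\varphi(A)(e-\langle e,\theta\rangle\theta)/\sqrt n$. The component of $S$ orthogonal to $\theta$ has squared length at most $2d$. By (6) and Cauchy–Schwarz,
$$\Big|\mathbb E\Big[\Big(1-\frac{A^2}n\Big)\varphi'(A)-\Big(1-\frac1n\Big)A\varphi(A)\Big]\Big|\le\sqrt{2(n+1)\delta\;\mathbb E\varphi(A)^2}.\tag{22}$$

Let $B=\sqrt n\ln n$ and $M=\min(1+A^2,B)$. Since $\gamma>m+\frac12$, we can choose $j=2m-1+\kappa$ with $\kappa>0$ and $n\delta B^j\to0$. Take $\varphi(A)=AM^j$, for which $|\varphi'|\le CM^j$ and $\varphi^2\le B^jA^2M^j$. Then (22) gives $\mathbb E[A^2M^j]\le C\,\mathbb EM^j$. Hence $\mathbb EM^{j+1}\le C\,\mathbb EM^j$, and Hölder's inequality yields
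$$\mathbb EM^{2m+\kappa}=O(1),\qquad\mathbb EA^2=O(1).\tag{23}$$

Let $\mathcal N$ be an independent standard normal variable. For measurable $\chi$ with $|\chi|\le1$, the Stein equation $\varphi'(x)-x\varphi(x)=\chi(x)-\mathbb E\chi(\mathcal N)$ has a solution with $\varphi$ and $\varphi'$ bounded by absolute constants [9]. We may let $\chi$ depend on $q$. Thus (22) and (23) show that $(q,A)$ and $(q,\mathcal N)$ are at total variation distance $o(1)$.

**Step 3: the test function.** For a radius $\varrho$, put
$$x=\frac{\varrho^2-n^2}{2n},\qquad\xi=1-\frac n\varrho.$$
Under the Gamma law, $x/\sqrt n$ and $\sqrt n\,\xi$ converge jointly, with all moments, to the same standard normal variable. Write $\psi_m(z)=\sum_ic_iz^i$. The Gaussian moment matrix is invertible. For large $n$, there is therefore a polynomial $\Psi$ of degree $2m$ such that, under the Gamma law,
$$\mathbb E[\Psi(x)\,\xi^i]=i!\,c_i\qquad(0\le i\le2m).$$
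Moreover, $n^{-m}\Psi(\sqrt n\,\cdot)$ converges to $c_{2m}>0$ times the monic Hermite polynomial of degree $2m$. In particular, $\Psi(x)\ge0$ for $x\ge C\sqrt n$, and $|\Psi|\le CB^{2m}$ on $[-B,B]$.

Suppose another radius has density $\Theta_n(\xi)$ relative to the Gamma law near $\xi=0$, where $\Theta_n$ is analytic and converges uniformly to $\Theta$ on a complex disc. Since $\mathbb E|\Psi(x)\xi^{2m+1}|=O(n^{-1/2})$ under the Gamma law, Taylor's formula shows that under the new law
$$\mathbb E\Psi(x)\longrightarrow\sum_ic_i\,\Theta^{(i)}(0).\tag{24}$$
We use this twice. In both cases, values of $\xi$ away from zero contribute exponentially little.

- For the radius $e^hR^\circ$, the relative density is $e^{-nh}\exp((1-e^{-h})\varrho)$, so $\Theta=\exp(a\xi/(1-\xi))$. By (1), the limit in (24) is
$$1+a\sum_{i\ge1}i!\,c_i+O(a^2)=1-\frac m{m+1}a+O(a^2).\tag{25}$$

- For the radius $\varrho=|R^\circ\theta+w|$ with $q$ and $v$ fixed, we have $R^\circ=\sqrt{\varrho^2-2nq+v^2}-v$. Substitution in the Gamma density gives $\Theta=\exp(v\xi+q\xi(1-\xi))$.

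In the second case, the expectation is
$$P_n(q,v)=\mathbb E\,\Psi\big(x(R^\circ)+q+vR^\circ/n\big),$$
a polynomial of degree $2m$. By (24), it converges pointwise, and hence coefficientwise, to a polynomial $P$ with leading form $c_{2m}(q+v)^{2m}$. Averaging $\Theta$ over $v=\sqrt{2q}\,\mathcal N$ gives $e^{q\xi}$. Therefore
$$\mathbb EP\big(q,\sqrt{2q}\,\mathcal N\big)=\psi_m(q)\ge\mathbf 1_{\{q=0\}}\qquad\text{for each } q\ge0.\tag{26}$$

**Step 4: truncation.** Apply $\Psi(x)\mathbf 1_{\{|x|\le B\}}$ to both sides of (20). By (21), replacing $R$ and $|X_{t-1}|$ by Gamma variables costs $O(B^{2m}\sqrt n\,\delta)=o(1)$. On the right side of (20), the truncation is then negligible. Let $P_n^B$ be the analogue of $P_n$ for the truncated test function. By (25),
$$\mathbb EP_n^B(q,v)=1-\frac m{m+1}a+O(a^2)+o(1).\tag{27}$$

Since $\mathbb P(|x(R^\circ)|>c'B)\le e^{-c\ln^2n}$ for any fixed $c'>0$, the following estimates hold uniformly.

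1. If $q+|v|\le B/4$, then $P_n^B=P_n+o(1)$.
2. For all $q$ and $v$, $\;|P_n^B|\le C\min(1+q+|v|,B)^{2m}$.
3. If $q\ge C$ and $|v|\le q/4$, then $P_n^B\ge-o(1)$.

For the third estimate, use the leading form of $P$ when $q+|v|\le B/4$. Otherwise $q>B/5$, so $x\ge B/20$ except with probability $e^{-c\ln^2n}$, and $\Psi$ is nonnegative there.

Fix a large constant $K$, and consider first $q>K$. If the third estimate does not apply, then $|v|>q/4$, so $q<32A^2$ and $|v|\le8A^2$. The second estimate and (23) give
$$\mathbb E\big[P_n^B\,\mathbf 1_{\{q>K\}}\big]\ge-C\,\mathbb E\big[M^{2m}\mathbf 1_{\{A^2>K/32\}}\big]-o(1)\ge-CK^{-\kappa}-o(1).$$
On $\{q\le K\}$, we have $|P_n^B|\le C_KM^{2m}$, which is uniformly integrable by (23). Step 2, the first estimate, and (26) give
$$\mathbb E\big[P_n^B\,\mathbf 1_{\{q\le K\}}\big]=\mathbb E\big[\psi_m(q)\mathbf 1_{\{q\le K\}}\big]+o(1)\ge\mathbb P(w=0)-o(1).$$
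Insert both bounds into (27) and let $K\to\infty$. This proves (19). ∎

## 4 Applications

### 4.1 Queries with Expensive Post-Processing

Many private algorithms compute a statistic, add noise, and then fit a model to the noisy value. The model needs to be refitted only when that value changes.

**Corollary 7.** *Let $F$ map databases to $\mathbb R^n$ with Euclidean sensitivity one, and fix $\eta>0$. For large $n$, there is a release of $F$ over $[1,b]$ such that:*

- *the responses up to each level $\epsilon$ are jointly $\epsilon$-differentially private;*
- *their mean-squared errors are within a factor $1+O(\ln^4n/n^2)$ of the Euclidean Laplace mechanism;*
- *a fixed post-processing step is run at most $(\frac12+\eta)\,n\ln b$ times in expectation.*

*Proof.* Apply part 1 of Theorem 2, with $m=1$ and $\eta/2$, to the value of $F$. ∎

The process of [2] requires $(n+1)\ln b+1$ runs in expectation.

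### 4.2 Tiers of Trust

In the social-network application of [1], recipients receive different privacy levels. A path with $N$ revisions divides the levels into $N+1$ tiers, each served by one stored response. Theorem 1 gives the number of tiers needed to support all levels in $[1,b]$. For $\delta=n^{-\gamma}$ with $\gamma<1$, about $(\ln b)/\delta$ tiers are necessary and sufficient. Choosing their boundaries according to the data or the noise gives no asymptotic saving.

## 5 Open Problems

Theorem 2 does not determine the Euclidean rate for $m\le\gamma\le m+\frac12$. There, it places the limit points of $\lambda_2/n$ between $\frac{m-1}m$ and $\frac m{m+1}$. We conjecture that the limit is $\frac m{m+1}$ throughout $m<\gamma<m+1$. A proof would probably have to combine many consecutive steps, as Section 3.1 does.

For the $\ell_1$-norm, the transition at $\delta$ of order $1/n$ remains to be described. Finally, our results are asymptotic in the dimension, and the constants in the Euclidean construction are not optimized. The exact trade-off in a fixed dimension is open even for $n=1$.
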